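# Sharp Wavelet Coefficient Bounds for Multiresolution Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiresolution Matrix Factorization (MMF) attaches a wavelet basis to a symmetric matrix. The main theorem of Kondor, Teneva and Garg bounds the wavelet coefficients of a smooth function by a multiple of $\epsilon^{1/2}K$, where $K$ is the size of the wavelet's support and $\epsilon$ is the squared norm of its row in the rotated matrix. That theorem assumes "rank homogeneity", which as stated no matrix satisfies. This paper gives bounds that hold for every symmetric matrix and every MMF, and shows that they are sharp. For a greedy binary MMF of a matrix whose rows form a doubling set, the factor $K$ disappears: the largest coefficient of a 1–Lipschitz function on any wavelet is of order exactly $\epsilon^{1/2}$.

## 1. Introduction

A wavelet basis is useful to the extent that smooth functions have small coefficients in it. For classical wavelets this follows from the geometry of their supports. The wavelets of an MMF (Kondor et al., 2014) instead come from sparse rotations that nearly diagonalize a matrix $A$, and nothing directly controls the shape of their supports. The question is whether quantities visible in the factorization control the coefficients anyway.

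Theorem 1 of Kondor et al. (2014) proposes an answer. Suppose that $A$ is $\Lambda$–rank homogeneous with constant $c_T$, and that

$$|f(i)-f(j)|\le c_H\,d(i,j)^{1/2},\qquad d(i,j)=|\langle A_{i,:},A_{j,:}\rangle|^{-1}. \tag{1}$$

It asserts that a wavelet $\psi$ with $K$ nonzero entries and $\|A\psi\|^2\le\epsilon$ satisfies

$$|\langle f,\psi\rangle|\le c_T\sqrt{c_Hc_\Lambda}\;\epsilon^{1/2}K,\qquad c_\Lambda=\frac1{\Lambda(1-\Lambda)}. \tag{2}$$

(Rescaling $f$ shows that $\sqrt{c_H}$ should read $c_H$.)

The hypothesis needs repair. Once repaired, it makes every $f$ obeying (1) Lipschitz in the Euclidean distance between the rows of $A$, with constant $c_Hc_T\sqrt{c_\Lambda}$. We therefore work with this larger class of functions and drop rank homogeneity. The geometry enters only through the doubling constant $\Gamma\le K$ of the rows in the support of $\psi$. For 1–Lipschitz functions and wavelets of zero mean, the results are as follows.

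1. In any MMF, of any order, the coefficient is $O(\sqrt{\Gamma\bar\epsilon\log K})$, where $\bar\epsilon$ is a version of $\epsilon$ maximized over the support. In binary MMFs the logarithm can be removed.
2. In a greedy binary MMF, the largest possible coefficient lies between $\epsilon^{1/2}$ and $\min\{1+\sqrt{K-2},\,C(\Gamma)\}\,\epsilon^{1/2}$. This yields the classical rate of decay for every wavelet, however unbalanced the tree.
3. The factor $\sqrt\Gamma$, the logarithm for third order rotations, and the use of $\bar\epsilon$ for general MMFs are all unavoidable.

Section 3 compares the two notions of smoothness and Section 4 describes binary MMFs. Section 5 states the bounds, for all Hölder exponents in $(0,1]$, and Section 6 gives the extremal examples. Proofs are collected in the supplement.

### 1.1. Related work

Later work on MMF has concentrated on algorithms and applications (Kondor et al., 2015; Ithapu et al., 2017; Hy & Kondor, 2021), and we know of no strengthening of (2). Binary MMFs descend from Treelets (Lee et al., 2008). Gavish et al. (2010) relate coefficient decay to Hölder smoothness on balanced trees, in the metric of the tree itself. Samplets satisfy decay estimates in terms of the geometry of their clusters (Avesani et al., 2025; Elefante et al., 2025). In contrast, our metric does not depend on the tree, and we assume nothing about balance or cluster diameters. When $A$ is a diffusion operator, the metric is the diffusion distance of Coifman & Lafon (2006).

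The greedy rule of Section 4 amounts to the clustering method of Ward (1963), applied to the rows of $A$. Haar bases built by agglomeration appear in (Murtagh, 2007) and (Fryzlewicz & Timmermans, 2016). Großwendt et al. (2019) study Ward's method as an approximation algorithm for $k$–means, whereas we need a concentration estimate for each individual cluster. Grouping Ward clusters by dyadic size before packing their centroids is a device also used by Bateni et al. (2025). The interplay of covariance and intrinsic dimension has been studied for top-down trees by Dasgupta & Freund (2008) and Verma et al. (2009).

## 2. Notation

The matrix $A\in\mathbb R^{n\times n}$ is symmetric, with rows $a_1,\dots,a_n$. We write $\mathbf 1_B$ for the indicator vector of $B\subseteq[n]$, $\mathbf 1$ for $\mathbf 1_{[n]}$, and $\|\cdot\|_{\rm op}$ for the operator norm.

An MMF is given by a product $U=U_L\cdots U_1$ of sparse rotations. Each rotation acts on the currently *active* basis vectors, after which some of them are retired as *wavelets*. We set $H=UAU^\top$, with no entries discarded. The MMF is *exact* if the wavelet rows of $H$ vanish off the diagonal. Exactness is not assumed unless stated.

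Throughout, $\psi$ is a wavelet, $S$ is its support, and $K=|S|$. If $\psi$ is row $i$ of $U$, we put

$$\epsilon=\|H_{i,:}\|^2=\|A\psi\|^2,\qquad \bar\epsilon=\max\{\|Av\|^2:\ \operatorname{supp}v\subseteq S,\ v\perp\mathbf 1,\ \|v\|\le1\}.$$

## 3. Smoothness and homogeneity

### 3.1. The row metric

Let $\rho(i,j)=\|a_i-a_j\|$. For $0<\alpha\le1$, we call $f$ **$(c_H,\alpha)$–Hölder** if $|f(i)-f(j)|\le c_H\,\rho(i,j)^\alpha$ for all $i,j$. When $\alpha=1$ we call it **$c_H$–Lipschitz**. Adding a constant to $f$ affects neither this condition nor (1). A bound on $\langle f,\psi\rangle$ for either class must therefore assume $\psi\perp\mathbf 1$ or subtract a constant from $f$.

**Definition 1** *The **doubling constant** of $X\subseteq\mathbb R^n$ is the least $\Gamma$ such that every bounded subset of $X$ splits into at most $\Gamma$ parts of at most half its diameter. The set $X$ is **$(c_0,s)$–homogeneous**, where $s>0$, if for all $R\ge1$ and $r>0$ every subset of diameter at most $Rr$ splits into at most $c_0R^s$ parts of diameter at most $r$.*

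These standard notions (Assouad, 1983) pass to subsets and dilates. A set with doubling constant at most $\Gamma$, where $\Gamma\ge2$, is $(\Gamma,\log_2\Gamma)$–homogeneous. Any $K$ points have $\Gamma\le K$. If $\rho$ is comparable to the distance between points of a fixed dimensional Euclidean space, then $\Gamma$ is bounded independently of $n$, however unevenly those points are placed.

### 3.2. Rank homogeneity

For $T\subseteq[n]$, let $Q=A_{T,:}A_{:,T}$, let $D$ be diagonal with $D_{i,i}=\|Q_{i,:}\|_1$, and let $\tilde Q=D^{-1/2}QD^{-1/2}$. Kondor et al. call $A$ $\Lambda$–rank homogeneous up to order $\overline K$ if, whenever $|T|\le\overline K$, we have $c_T^{-1}\le D_{i,i}\le c_T$ and all eigenvalues of $\tilde Q$ lie in $(\Lambda,1-\Lambda)$. No matrix has this property, because $\tilde Q$ has the eigenvalue 1 whenever $|T|\le2$.

Imposing the condition only for $T=S$ makes (2) false. Take $A^2=B\oplus B$ with $B=\frac43I_3-\frac13\mathbf 1\mathbf 1^\top$ and $A$ positive definite, so that $\tilde Q$ has eigenvalues $1/5$ and $4/5$. Then $\psi=(1,1,1,-1,-1,-1)/\sqrt6$ is an eigenvector of $A$, and every multiple of $\psi$ satisfies (1).

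The natural repair is to exempt the largest eigenvalue of each $\tilde Q$. We then call $A$ **weakly** $\Lambda$–rank homogeneous.

**Proposition 1** *Let $A$ be weakly $\Lambda$–rank homogeneous up to order $\overline K\ge2$, and let $f$ satisfy (1).*

*(a) The function $f$ is Lipschitz with constant $c_Hc_T\sqrt{c_\Lambda}$.*

*(b) Every wavelet $\psi\perp\mathbf 1$ with $K\le\overline K$ satisfies $\epsilon\ge\Lambda/c_T$ and*
$$|\langle f,\psi\rangle|\le c_Hc_T\,\Lambda^{-1}\epsilon^{1/2}\sqrt{K/2}.$$

*(c) The factor $\Lambda^{-1}$ cannot be replaced by $o(\Lambda^{-1})$ as $\Lambda\to0$, even for exact MMFs with $K=4$, $c_T=7$ and $c_H=1$. In particular, it cannot be replaced by $\sqrt{c_\Lambda}$.*

Part (b) is a corrected form of (2), with $\sqrt K$ in place of $K$. It also shows that even the repaired hypothesis keeps $\epsilon$ away from zero, although small $\epsilon$ is the case of interest. By (a), bounds for the row metric cover the functions in (1) under this hypothesis. They remain meaningful when the hypothesis fails.

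## 4. Binary MMFs

In a **binary** MMF, each step replaces two active vectors $\phi_1,\phi_2$ by a scaling function and a wavelet. Up to sign, these are

$$\phi=q\phi_1+p\phi_2,\qquad\psi=p\phi_1-q\phi_2,\qquad p^2+q^2=1. \tag{3}$$

This covers Treelets, second order Jacobi MMFs, and binary parallel MMFs, whose rotations can be listed one at a time. The steps form a forest. The scaling function at a node, together with the wavelets at or below that node, is an orthonormal basis for the vectors supported on its leaves. We let $J$ index $\psi$ and the wavelets below it.

A binary MMF is of **Haar type** if all its wavelets have zero mean. Each scaling function is then, up to sign, the normalized indicator of its leaves. The wavelets indexed by $J$ span the zero mean vectors on $S$, so

$$\bar\epsilon=\|H_{J,:}\|_{\rm op}^2. \tag{4}$$

If the MMF is also exact, then $\bar\epsilon=\max_{j\in J}\|H_{j,:}\|^2$. In that case $\bar\epsilon=\epsilon$ whenever no wavelet below $\psi$ has a larger row norm.

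**Definition 2** *A Haar type MMF is **greedy** if each step minimizes $\|A\psi\|$ over all zero mean unit vectors $\psi$ lying in the span of two active vectors. A binary MMF is **freely greedy** if each step does so without the zero mean constraint. Ties may be broken arbitrarily.*

Both can be computed in $O(n^3)$ operations by updating the Gram matrix $A^2$, from which pMMF (Kondor et al., 2015) also takes its angles. They differ from GreedyJacobi (Kondor et al., 2014) in minimizing the norm of the whole eliminated row, including its diagonal entry.

## 5. Theoretical analysis

In Theorems 1 and 2, $\Gamma\le K$ is the doubling constant of $\{a_i:i\in S\}$. The first theorem makes no assumption on the matrix or on how the MMF was found.

**Theorem 1** *Let $\psi$ be a wavelet in any MMF of a symmetric matrix $A$, and let $f$ be $(c_H,\alpha)$–Hölder.*

*(a) For some $\gamma$ between $\min_Sf$ and $\max_Sf$,*
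$$|\langle f-\gamma\mathbf 1,\psi\rangle|\le c_H\,(12\,\Gamma\bar\epsilon)^{\alpha/2}\Big(\sum_{r=1}^Kr^{-\alpha}\Big)^{1/2}.$$

*(b) If the MMF is of Haar type, then*
$$|\langle f,\psi\rangle|\le11\,c_H\,(\Gamma\bar\epsilon)^{\alpha/2}K^{(1-\alpha)/2}.$$

The sum in (a) is at most $K^{1-\alpha}/(1-\alpha)$ for $\alpha<1$, and at most $1+\ln K$ for $\alpha=1$. If $\psi$ has zero mean, $\gamma$ drops out.

Our main result is that for greedy factorizations the single row norm appearing in (2) suffices.

**Theorem 2** *There is a function $C(\Gamma)$ with the following property. Let $\psi$ be a wavelet in a greedy Haar type MMF of any symmetric matrix, and set $\kappa=\min\{1+\sqrt{K-2},\,C(\Gamma)\}$. Then every $(c_H,\alpha)$–Hölder function satisfies*

$$|\langle f,\psi\rangle|\le c_H\,\kappa^\alpha\,\epsilon^{\alpha/2}K^{(1-\alpha)/2}.$$

*Moreover,*

$$\epsilon^{1/2}\ \le\ \max_{f\ \text{1–Lipschitz}}|\langle f,\psi\rangle|\ \le\ \kappa\,\epsilon^{1/2}. \tag{5}$$

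In the setting of Proposition 1, this gives $|\langle f,\psi\rangle|\le c_Hc_T\sqrt{c_\Lambda}\,\epsilon^{1/2}\kappa$. That is (2) with $K$ replaced by $\kappa$, which is always $O(\sqrt K)$ and is bounded when $\Gamma$ is. Unlike (2), the theorem also leads to a rate that is known before the factorization is computed.

**Corollary 1** *Suppose that the rows of $A$ form a $(c_0,s)$–homogeneous set of diameter $R_A$. Let $\psi$ be the wavelet that a greedy Haar type MMF splits off when $m$ vectors are active. Then every $c_H$–Lipschitz function satisfies*

$$|\langle f,\psi\rangle|\le C(c_0,s)\,c_HR_A\,m^{-1/s}\sqrt{n/m}.$$

This is the rate of the classical Haar basis on a regular $s$ dimensional grid of $n$ points, at the level with $m$ cells.

Algorithms that optimize the rotation angles freely do not usually produce zero mean wavelets. For them the appropriate class is slightly different. Call $f$ **projectively $c_H$–Lipschitz** if $|\langle f,v\rangle|\le c_H\|Av\|$ for all $v$ with at most two nonzero entries. The ordinary Lipschitz condition is the case $v=e_i-e_j$.

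**Theorem 3** *Let $\psi$ be a wavelet in any binary MMF, let $\Gamma$ be the doubling constant of the union of lines $\bigcup_{i\in S}\mathbb Ra_i$, and let $f$ be projectively $c_H$–Lipschitz. Then*
$$|\langle f,\psi\rangle|\le11\,c_H\sqrt\Gamma\,\|H_{J,:}\|_{\rm op}.$$
*If the MMF is freely greedy, then also $|\langle f,\psi\rangle|\le C(\Gamma)\,c_H\,\epsilon^{1/2}$.*

Here $\Gamma\le2K$, since a line has doubling constant 2. The first bound applies in particular to the binary algorithms of Kondor et al. (2014).

## 6. Examples

The following examples show that the bounds cannot be improved, even for exact factorizations.

**Proposition 2**

*(a) For all powers of two $2\le\Gamma\le K$, all $\epsilon>0$ and all $\alpha\in(0,1]$, some exact greedy Haar type MMF has a wavelet with these parameters, with $\bar\epsilon=\epsilon$, and with*
$$|\langle f,\psi\rangle|\ge\tfrac12(\Gamma\epsilon)^{\alpha/2}K^{(1-\alpha)/2}$$
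*for some $(1,\alpha)$–Hölder $f$.*

*(b) For arbitrarily large $K$, some exact MMF with rotations of order at most three and zero mean wavelets has a wavelet with $\Gamma\le3$, $\bar\epsilon=\epsilon=1$, and $|\langle f,\psi\rangle|\ge\sqrt{\log_4K-3}$ for some 1–Lipschitz $f$.*

*(c) Some exact Haar type MMF has a wavelet with $\epsilon=0$ and $\langle f,\psi\rangle\neq0$ for a Lipschitz $f$. The same can happen for a third order rotation chosen to minimize $\|A\psi\|$.*

By (a), Theorem 1(b) is optimal in $\Gamma$, $\bar\epsilon$ and $K$ simultaneously, as is Theorem 1(a) for each fixed $\alpha<1$. Taking $\Gamma=K$ shows that the $\sqrt K$ in Theorem 2 is needed for general matrices. By (b), the logarithm at $\alpha=1$ separates third order from binary MMFs. By (c), Theorem 2 needs the MMF to be both greedy and binary.

## 7. Conclusions

The size of MMF wavelet coefficients is governed by the doubling condition of classical harmonic analysis, applied to the rows of the matrix. Under this condition, the row norm minimized by a greedy binary MMF determines, up to a constant, the worst coefficient of any Lipschitz function.

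Two questions remain open. Our proof gives a very large $C(\Gamma)$, while the examples only force growth of order $\sqrt\Gamma$. Also, for GreedyJacobi we obtain a bound in terms of the block $H_{J,:}$, but no rate comparable to Corollary 1.

## 8. Supplement

**Proof of Proposition 1.** (a) Take $T=\{i,j\}$ and put $g=|\langle a_i,a_j\rangle|$. Let $h=(D_{1,1}^{-1}+D_{2,2}^{-1})^{-1}$, so that $h\ge1/(2c_T)$. After a change of sign of one coordinate, $D^{-1}Q$ is stochastic. Hence $\tilde Q$ has the eigenvalue 1, and by taking the trace, its other eigenvalue is $\lambda=1-g/h$. Therefore

$$g=(1-\lambda)h,\qquad\rho(i,j)^2\ge D_{1,1}+D_{2,2}-4g\ge4h-4g=4h\lambda.$$

Multiplying gives $g\rho(i,j)^2\ge4h^2\lambda(1-\lambda)\ge1/(c_T^2c_\Lambda)$. That is, $d(i,j)^{1/2}\le c_T\sqrt{c_\Lambda}\,\rho(i,j)$.

(b) The same computation gives $g\ge\Lambda/(2c_T)$. So the values of $f$ lie in an interval of length $c_H\sqrt{2c_T/\Lambda}$. Subtracting its midpoint from $f$ gives $|\langle f,\psi\rangle|\le c_H\sqrt{c_TK/(2\Lambda)}$. For $T=S$ we have $Q\succeq\Lambda D$, so $\epsilon\ge\Lambda/c_T$. Now multiply the previous bound by $\sqrt{c_T\epsilon/\Lambda}\ge1$.

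(c) Let $u=(1,2)^\top$ and $0<\eta\le1/7$. Let $A$ be the positive square root of

$$\begin{pmatrix}1&\eta\\ \eta&1\end{pmatrix}\otimes uu^\top+\eta I_4.$$

For every $T$ we have $1\le D_{i,i}\le7$ and $Q\succeq\eta I$, so $\tilde Q\succeq(\eta/7)I$. Also, $D-Q$ is the Laplacian of a complete graph with weights at least $\eta$. By the Courant–Fischer theorem, all but the largest eigenvalue of $\tilde Q$ are at most $1-\eta/7$. We may thus take $\Lambda=\eta/8$ and $c_T=7$.

The zero mean vector $\psi=(2,-1,-2,1)/\sqrt{10}$ is an eigenvector of $A$ with $\epsilon=\eta$. It is therefore a wavelet of an exact MMF with one fourth order rotation. The function $f=(1,1,0,0)/(2\sqrt\eta)$ satisfies (1) with $c_H=1$, and $\langle f,\psi\rangle=\epsilon^{1/2}/(16\sqrt{10}\,\Lambda)$. ■

The theorems rest on three lemmas about finitely many points $x_i\in\mathbb R^n$, not necessarily distinct, with weights $w_i>0$. For a set $B$ of indices, $w_B$ is its total weight and $z_B$ is its weighted mean. The overall mean is $z$.

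**Lemma 1** *Suppose that the $x_i$ have doubling constant at most $\Gamma$, and that $\sum_iw_i\langle x_i-z,\xi\rangle^2\le\sigma^2$ for every unit vector $\xi$. Then for $t>0$, the indices with $\|x_i-z\|\ge t$ have total weight at most $12\,\Gamma\sigma^2/t^2$.*

**Proof.** Take $z=0$. The points with $r^2\le\|x_i\|^2<\frac32r^2$ split into at most $\Gamma$ parts of squared diameter at most $\frac32r^2$. Any two points in one part $B$ have inner product at least $r^2/4$. By Cauchy–Schwarz,

$$\frac{w_B^2r^2}4\le\Big\|\sum_{i\in B}w_ix_i\Big\|^2=\max_{\|\xi\|=1}\Big(\sum_{i\in B}w_i\langle x_i,\xi\rangle\Big)^2\le w_B\sigma^2.$$

The shell therefore has weight at most $4\Gamma\sigma^2/r^2$. Sum over $r^2=(3/2)^jt^2$ for $j\ge0$. ■

Means of points in a homogeneous set need not lie in that set. The next lemma shows that means of concentrated measures still obey a packing bound.

**Lemma 2** *Let $X$ be $(c_0,s)$–homogeneous, and let $b\ge1$ and $r>0$. Let $\mu_k$ be finitely supported probability measures on $X$ whose means $z_k$ are at mutual distance at least $r$, and suppose that $\int\|x-z_k\|^{3/2}d\mu_k\le(br)^{3/2}$. Then for $R\ge1$, any ball of radius $Rr$ contains at most $C_1R^s$ of the means, where $C_1=C_1(c_0,s,b)$.*

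**Proof.** Take $r=1$, and keep only the means in the ball. Each $z_k$ is within $b$ of some $y_k\in X$. The $y_k$ have diameter at most $4bR$, so they split into at most $c_0(4bR)^s$ groups of diameter at most 1. It suffices to bound the number of indices in one group. Fix a member $y$ of the group, so that $\|z_k-y\|\le b+1$ for all of its indices.

Put $t=100b^3$. By homogeneity, the points of $X$ within $t+b+1$ of $y$ have a $\frac1{10}$–net that contains $y$ and has at most $n_0=n_0(c_0,s,b)$ elements. Let $E$ be the linear span of this net.

If $x\in X$ and $\|x-z_k\|\le t$, then $\operatorname{dist}(x,E)\le\frac1{10}$. If $\|x-z_k\|>t$, then

$$\operatorname{dist}(x,E)\le\|x-y\|\le2\|x-z_k\|\le2t^{-1/2}\|x-z_k\|^{3/2}.$$

By convexity, $\operatorname{dist}(z_k,E)\le\frac1{10}+2t^{-1/2}b^{3/2}=\frac3{10}$. The projections of the $z_k$ onto $E$ are thus $\frac25$–separated, and they lie within $b+1$ of $y$. Comparing volumes in $E$ shows that there are at most $(5b+6)^{n_0}$ of them. ■

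*Ward's method* starts from singletons and repeatedly merges two blocks that minimize the cost

$$\Delta(B,B')=\frac{w_Bw_{B'}}{w_B+w_{B'}}\|z_B-z_{B'}\|^2.$$

It is well known that successive costs are nondecreasing. Indeed, for blocks of weights $w,w',w''$, the Lance–Williams identity

$$(w+w'+w'')\Delta(B\cup B',B'')=(w+w'')\Delta(B,B'')+(w'+w'')\Delta(B',B'')-w''\Delta(B,B')$$

gives $\Delta(B\cup B',B'')\ge\Delta(B,B')$ when $(B,B')$ is a cheapest pair. Each merge increases the within-block sum of squares by its cost, so the costs of a complete run add up to $\sum_iw_i\|x_i-z\|^2$. The key fact is that a slightly lower moment is controlled by the last cost alone.

**Lemma 3** *Suppose that the $x_i$ lie in a $(c_0,s)$–homogeneous set and that $\sum_iw_i=1$. If Ward's method merges them into one block with all costs at most $\tau$, then*

$$M:=\sum_iw_i\|x_i-z\|^{3/2}\le C_2\,\tau^{3/4},\qquad C_2=C_2(c_0,s).$$

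**Proof.** If $\tau=0$, all the points coincide. Otherwise rescale so that $\tau=1$. Below, $C$ denotes constants depending only on $c_0$ and $s$. For $0<t\le1$, let $P_t$ be the partition reached after all merges with $\Delta^{3/4}\le t$. Define

$$M(B)=\sum_{i\in B}w_i\|x_i-z_B\|^{3/2},\qquad I(t)=\sum_{B\in P_t}M(B),\qquad Z(t)=\sum_{B\in P_t}w_B^{1/4}.$$

Note that $I(1)=M$.

*Step 1: bounding $I$ by $Z$.* We follow the martingale argument of von Bahr & Esseen (1965). For all vectors $x,y$,

$$\|x+y\|^{3/2}\le\|x\|^{3/2}+\tfrac32\|x\|^{-1/2}\langle x,y\rangle+5\|y\|^{3/2}, \tag{6}$$

where the middle term is zero if $x=0$. For $\|y\|\le\|x\|$, this follows from the tangent line bound for $u\mapsto u^{3/4}$ at $u=\|x\|^2$. For $\|y\|>\|x\|$, it follows from $2^{3/2}+\frac32<5$.

Fix a block $B_0\in P_t$ and undo its merges one at a time. The sum $\sum_Bw_B\|z_B-z_{B_0}\|^{3/2}$ over its current sub-blocks goes from $0$ to $M(B_0)$. Suppose that $B$ splits into $B',B''$, with weights $w'\le w''$ and cost $\Delta$. Put $y'=z_{B'}-z_B$ and $y''=z_{B''}-z_B$. Then

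$$w'y'+w''y''=0,\qquad w'\|y'\|^2+w''\|y''\|^2=\Delta.$$

Apply (6) with $x=z_B-z_{B_0}$. The linear terms cancel, so the sum grows by at most

$$5\big(w'\|y'\|^{3/2}+w''\|y''\|^{3/2}\big)\le10\,w'\|y'\|^{3/2}\le10\,\Delta^{3/4}w'^{1/4}.$$

The same merge lowers $\sum_Bw_B^{1/4}$ by $\zeta=w'^{1/4}+w''^{1/4}-(w'+w'')^{1/4}$. By concavity, $\zeta\ge\frac34w'^{1/4}$. Summing over all merges with $\Delta^{3/4}\le t$,

$$I(t)\le14\sum\Delta^{3/4}\zeta=14\int_0^t\big(Z(u)-Z(t)\big)\,du\le14\int_0^tZ(u)\,du. \tag{7}$$

*Step 2: choosing a scale.* Let $\theta=s/(s+\frac32)<1$ and $Y=\sup_{0<u\le1}u^\theta Z(u)$, which is finite. Fix $t$ with $t^\theta Z(t)\ge Y/2$. Substituting $Z(u)\le Yu^{-\theta}$ in (7) gives

$$M\le\frac{14\,Y}{1-\theta},\qquad I(t)\le\frac{28}{1-\theta}\,tZ(t). \tag{8}$$

Let $\beta=56/(1-\theta)$, and call $B\in P_t$ *tight* if $M(B)\le\beta t\,w_B^{1/4}$. By (8), the blocks that are not tight contribute at most half of $Z(t)$. For $j\ge0$, let $N_j$ be the number of tight blocks with $2^{-j-1}<w_B\le2^{-j}$. Then

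$$Z(t)\le2\sum_{j\ge0}N_j2^{-j/4}. \tag{9}$$

*Step 3: counting tight blocks.* Put $r_j=t^{2/3}2^{j/2}$. By the greedy rule, distinct blocks of $P_t$ satisfy

$$t^{4/3}<\Delta(B,B')\le w_B\|z_B-z_{B'}\|^2.$$

So the means of the blocks counted by $N_j$ are $r_j$–separated. Tightness gives $M(B)/w_B\le2\beta r_j^{3/2}$. Hence Lemma 2 applies to these blocks with $b=(2\beta)^{2/3}$.

Suppose that $N_j\ge2C_1$, and take $R=(N_j/2C_1)^{1/s}$. At least $N_j/2$ of these means are farther than $Rr_j$ from $z$. By Jensen's inequality,

$$M\ge\sum_{B\in P_t}w_B\|z_B-z\|^{3/2}\ge\frac{N_j}2\,2^{-j-1}(Rr_j)^{3/2}=\frac{t\,2^{-j/4}N_j^{1/\theta}}{4\,(2C_1)^{3/(2s)}}.$$

In all cases, therefore, $N_j\le C\big(1+(2^{j/4}M/t)^\theta\big)$. Since $\theta<1$, substituting in (9) gives convergent geometric series, and $Z(t)\le C(1+(M/t)^\theta)$. It follows that

$$Y\le2t^\theta Z(t)\le C(1+M^\theta).$$

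By (8), $M\le C(1+M^\theta)$. As $M$ is finite and $\theta<1$, this bounds $M$ in terms of $c_0$ and $s$. ■

**Proof of Theorem 1(a).** Take the points $a_i$, $i\in S$, with unit weights and mean $z$. For a unit vector $\xi$, define $v(i)=\langle a_i-z,\xi\rangle$ on $S$ and $v(i)=0$ elsewhere. Then $v\perp\mathbf 1$, so

$$\|v\|^2=\langle Av,\xi\rangle\le\bar\epsilon^{1/2}\|v\|.$$

Thus Lemma 1 applies with $\sigma^2=\bar\epsilon$. It shows that the $r$'th largest of the numbers $\|a_i-z\|^2$ is at most $12\Gamma\bar\epsilon/r$.

As in McShane (1934), let $\gamma=\min_{j\in S}\big(f(j)+c_H\|a_j-z\|^\alpha\big)$. The Hölder condition and the subadditivity of $u\mapsto u^\alpha$ give $|f(i)-\gamma|\le c_H\|a_i-z\|^\alpha$ for $i\in S$. This remains true if $\gamma$ is moved to the nearest point of $[\min_Sf,\max_Sf]$. Cauchy–Schwarz completes the proof. ■

**Proof of Theorems 1(b), 2 and 3.** To a scaling function $\phi$ of a binary MMF, attach the weights $w_i=\phi(i)^2$ and the points $x_i=a_i/\phi(i)$, for $i\in\operatorname{supp}\phi$. The weights sum to 1 and the mean is $z=A\phi$. Define

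$$\delta(\phi)=\sum_iw_i\|x_i-z\|.$$

*Step 1: reduction to $\delta$.* Write $\psi$ as in (3). Draw $i$ with probability $\phi_1(i)^2$ and $j$ with probability $\phi_2(j)^2$, and set

$$v=p\,e_i/\phi_1(i)-q\,e_j/\phi_2(j).$$

Then $\mathbb Ev=\psi$, and the triangle inequality gives

$$\mathbb E\|Av\|\le\Theta:=\epsilon^{1/2}+|p|\,\delta(\phi_1)+|q|\,\delta(\phi_2).$$

If $f$ is projectively $c_H$–Lipschitz, it follows that

$$|\langle f,\psi\rangle|\le c_H\Theta. \tag{10}$$

In the Haar type case, let $K_1,K_2$ be the support sizes of $\phi_1,\phi_2$, so that $K=K_1+K_2$. Then $v=\pm\sqrt{K_1K_2/K}\,(e_i-e_j)$. A $(c_H,\alpha)$–Hölder $f$ therefore satisfies $|\langle f,v\rangle|\le c_HK^{(1-\alpha)/2}\|Av\|^\alpha$. By Jensen's inequality,

$$|\langle f,\psi\rangle|\le c_HK^{(1-\alpha)/2}\,\Theta^\alpha. \tag{11}$$

We only need to bound $\delta(\phi_k)$ when $\phi_k$ has a nonzero coefficient in $\psi$, in which case $\operatorname{supp}\phi_k\subseteq S$. The points attached to $\phi_k$ then lie on the lines $\mathbb Ra_i$, $i\in S$. In the Haar type case they lie in a dilate of $\{a_i:i\in S\}$. In each theorem, their doubling constant is thus at most $\Gamma$.

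*Step 2: arbitrary binary MMFs.* Consider the points and weights attached to $\phi_k$. For a unit vector $\xi$, let $v(i)=\phi_k(i)\langle x_i-z,\xi\rangle$ on $\operatorname{supp}\phi_k$, and zero elsewhere. Then $v\perp\phi_k$, so $v$ is a combination of wavelets indexed by $J$. Consequently,

$$\sum_iw_i\langle x_i-z,\xi\rangle^2=\|v\|^2=\langle Av,\xi\rangle\le\|H_{J,:}\|_{\rm op}\|v\|.$$

Lemma 1 applies with $\sigma=\|H_{J,:}\|_{\rm op}$ and gives

$$\delta(\phi_k)\le\int_0^\infty\min\{1,\,12\Gamma\sigma^2/t^2\}\,dt\le7\sqrt\Gamma\,\sigma.$$

Since $\epsilon^{1/2}\le\sigma$ and $|p|+|q|\le\sqrt2$, we obtain $\Theta\le11\sqrt\Gamma\,\sigma$. With (4), (10) and (11), this proves Theorem 1(b) and the first bound of Theorem 3.

*Step 3: greedy MMFs run Ward's method.* Fix any scaling function $\phi$, with its attached points and weights. At each time before its creation, $\phi$ is a combination of the active vectors, which have disjoint supports. The supports of those with nonzero coefficients partition $\operatorname{supp}\phi$ into blocks. The active vector on a block $B$ is $\pm\phi\mathbf 1_B/\sqrt{w_B}$, where the product is entrywise.

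Every wavelet retired along the way is orthogonal to $\phi$. So a step either leaves the partition unchanged, or merges two blocks $B,B'$ and retires, up to sign,

$$\psi_{B,B'}=\sqrt{\frac{w_Bw_{B'}}{w_B+w_{B'}}}\left(\frac{\phi\mathbf 1_B}{w_B}-\frac{\phi\mathbf 1_{B'}}{w_{B'}}\right).$$

Since $A(\phi\mathbf 1_B)=w_Bz_B$, we have $\|A\psi_{B,B'}\|^2=\Delta(B,B')$.

For every pair of current blocks, $\psi_{B,B'}$ is a candidate in Definition 2. In the Haar type case this holds because $\phi$ is constant on its support, so that $\psi_{B,B'}$ has zero mean. Under either greedy rule, the merges that build $\phi$ therefore form a run of Ward's method. The costs of this run are the squared row norms of the corresponding wavelets.

*Step 4: the costs are at most $\epsilon$.* Suppose that $pq\ne0$, which always holds in the Haar type case. The merges that build $\phi_1$ and $\phi_2$ are among those that build the $\phi$ of (3). The last merge of that run costs $\epsilon$, so by monotonicity they all cost at most $\epsilon$.

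Otherwise the MMF is freely greedy and, say, $\psi=\pm\phi_1$. If building $\phi_1$ took any merges, then $\phi_1$ was itself a candidate wavelet at the last of them. That merge, and hence each earlier one, cost at most $\|A\phi_1\|^2=\epsilon$.

*Step 5: conclusion.* Lemma 3 and Jensen's inequality give $\delta(\phi_k)\le C_2^{2/3}\epsilon^{1/2}$, with $C_2$ depending only on $\Gamma$. Hence $\Theta\le C(\Gamma)\,\epsilon^{1/2}$. By (10), this finishes Theorem 3.

In the Haar type case, $\delta(\phi_k)^2$ is also at most the sum of the $K_k-1$ costs that build $\phi_k$. So $\delta(\phi_k)^2\le(K_k-1)\epsilon$, and Cauchy–Schwarz gives $\Theta\le(1+\sqrt{K-2})\,\epsilon^{1/2}$. Now (11) yields the upper bounds of Theorem 2.

For the lower bound in (5), assume $\epsilon>0$ and let $\xi=A\psi/\|A\psi\|$. The function $f(i)=\langle a_i,\xi\rangle$ is 1–Lipschitz, and $\langle f,\psi\rangle=\epsilon^{1/2}$. ■

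**Proof of Corollary 1.** Here $\Gamma\le c_02^s$. By Theorem 2, it suffices to show that $\epsilon\le CnR_A^2m^{-1-2/s}$, with $C$ depending only on $c_0$ and $s$. We may assume $\epsilon>0$.

The whole factorization is a run of Ward's method on the rows with unit weights, so all earlier costs are at most $\epsilon$. Let $B$ be one of the $m$ current blocks, and let $z_B$ be the mean of its rows. Applying Lemma 3 to its scaling function gives

$$\frac1{|B|}\sum_{i\in B}\|a_i-z_B\|^{3/2}\le C_2\,(\epsilon/|B|)^{3/4}.$$

For any other current block $B'$, the greedy rule gives

$$\epsilon\le|B|\,\|z_B-z_{B'}\|^2\le|B|R_A^2.$$

Every block thus satisfies $2^j\le|B|R_A^2/\epsilon<2^{j+1}$ for some $j\ge0$. Let $N_j$ be the number of blocks with a given $j$. Lemma 2, applied with $r=2^{-(j+1)/2}R_A$ to a ball of radius $R_A$ containing all the means, gives $N_j\le C2^{js/2}$. Counting indices gives $N_j\le V2^{-j}$, where $V=nR_A^2/\epsilon\ge1$.

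Use the first bound when $2^j\le V^{2/(s+2)}$ and the second otherwise. This yields $m\le CV^{s/(s+2)}$, which is the required estimate. ■

**Proof of Proposition 2.** (a) Let $n=K$, and divide $[n]$ into $\Gamma$ consecutive blocks of equal size. Let $A$ be $\epsilon^{1/2}$ times the orthogonal projection onto the vectors that are constant on each block. The classical Haar basis diagonalizes $A$. It is greedy if the merges inside blocks are done first, since these cost 0 and afterwards every candidate costs $\epsilon$.

There are $\Gamma$ distinct rows, at mutual distance $\sqrt{2\Gamma\epsilon/K}$, so the doubling constant is $\Gamma$. Let $\psi$ be the coarsest wavelet, for which $\bar\epsilon=\epsilon$. Then $f=\frac12(2\Gamma\epsilon/K)^{\alpha/2}\operatorname{sign}\psi$ has the required properties.

(b) Let $N\ge3$, and divide $[n]$ into blocks $B_0,\dots,B_N$ with $|B_j|=4^j$. Let $A$ be the orthogonal projection onto the vectors that are constant on each block. Its distinct rows $x_j=4^{-j}\mathbf 1_{B_j}$ are orthogonal, with norms $2^{-j}$.

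A set of two or more of these rows whose longest member is $x_j$ has diameter at least $2^{-j}$. After removing $x_j$ and $x_{j+1}$, the rest has diameter at most $2^{-j-1}$. Hence $\Gamma\le3$.

The function $f(i)=\|a_i\|$ is 1–Lipschitz. Its mean is $\bar f=3/(2^{N+1}+1)$, which is not one of its values. So $\psi=(f-\bar f\mathbf 1)/\|f-\bar f\mathbf 1\|$ has $K=n<4^{N+1}$ and $\bar\epsilon=\epsilon=1$. Furthermore,

$$\langle f,\psi\rangle^2=N+1-\frac{(\sum_j2^j)^2}{\sum_j4^j}\ge N-2\ge\log_4K-3.$$

To obtain $\psi$ from an MMF, first merge each block by Haar type rotations. The resulting wavelets lie in the kernel of $A$, and the active vectors span its range. While at least three vectors are active, rotate three of them so that one becomes orthogonal to both $\mathbf 1$ and $f$, and retire it. The last two active vectors span $\{\mathbf 1,f\}$, and a final rotation retires $\psi$. Every vector of the final basis is an eigenvector of $A$, so the MMF is exact.

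(c) Let $A=uu^\top$ with $u=(1,-1,0)^\top$. The Haar type basis consisting of $u/\sqrt2$, $\psi=(1,1,-2)/\sqrt6$ and $\mathbf 1/\sqrt3$ diagonalizes $A$. Since $A\psi=0$, this $\psi$ is also an optimal choice for a single third order rotation. The 1–Lipschitz function $f(i)=\|a_i\|$ has $\langle f,\psi\rangle=2/\sqrt3$. ■
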